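# The Computational Limits of Outlier Detection via Innovation Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Innovation Search (iSearch) is a robust PCA method of Rahmani and Li which solves one linear program per data point. Its guarantees rest on the permeance $\mathcal P$ of the inliers, and for clustered outliers they allow fewer than $\mathcal P$ outliers. We determine how far any algorithm can improve guarantees of this kind when the outliers are arbitrary. First, $K\mathcal P$ outliers among $n$ points can be identified exactly in time $n^{O(K^2)}$, and time $n^{\Omega(K^2/\log^3K)}$ is necessary under the randomized Exponential Time Hypothesis. Thus every constant factor can be gained in polynomial time, and no unbounded factor can. Second, the permeance can be replaced by a larger quantity $\mathcal R$, the reciprocal of the largest Innovation Value of the inliers. We prove that $\mathcal R$ is a sharp computational threshold. Fewer than $\mathcal R$ outliers can be identified in polynomial time. For every fixed $\varepsilon>0$, identifying $(1+\varepsilon)\mathcal R$ outliers has complexity $n^{\Theta(\log n)}$ under the same hypothesis, even if the subspace is identifiable by an arbitrarily large constant margin.

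## I. Introduction

Principal Component Analysis (PCA) fits a subspace by least squares, so a few stray columns can spoil the fit. Robust PCA with column-wise corruption asks for the subspace spanned by the remaining columns. We use the model of Rahmani and Li [1], with the columns already normalized.

**Data Model 1.** The data matrix is $D=[B\ \ A]\,T\in\mathbb R^{M_1\times n}$, where $T$ is an unknown permutation and all columns have unit $\ell_2$-norm. The $n_i$ columns of $A$ (inliers) span an $r$-dimensional subspace $\mathcal U$. The $n_o$ columns of $B$ (outliers) lie outside $\mathcal U$ and are otherwise arbitrary. The instance $(D,r)$ is *identifiable* if $\mathcal U$ contains more columns than every other $r$-dimensional subspace.

The iSearch method assigns to column $d_j$ the Innovation Value $x_D(j)$, defined by
$$
1/x_D(j)=\min\{\|D^Tc\|_1:\ c^Td_j=1\}, \tag{1}
$$
and builds a basis from the least innovative columns. The inliers enter the guarantees of [1] through a lower bound on their permeance [4],
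$$
\mathcal P=\min\{\|A^Tc\|_1:\ c\in\mathcal U,\ \|c\|_2=1\}.
$$
For many uniformly distributed inliers, $\mathcal P$ has order $n_i/\sqrt r$. For clustered outliers, the conditions of [1, Theorem 2] require $n_o<\mathcal P/\beta$, where $\beta\ge1$ grows as the outliers approach $\mathcal U$.

Rahmani and Li also remark that a large permeance should not be needed, because inliers that lie close together have small Innovation Values. This suggests measuring the inliers by
$$
\mathcal R=1\big/\max_j x_A(j),
$$
where the Innovation Values are computed among the inliers alone. We always have $\mathcal R\ge\mathcal P$. This paper asks how far $n_o$ can exceed each of the two quantities.

**Summary of Contributions:** The table gives the time needed to solve identifiable instances. The lower bounds apply to all algorithms and assume the randomized Exponential Time Hypothesis (ETH).

| Number of arbitrary outliers | Sufficient time | Necessary time |
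|---|---|---|
| $n_o\le K\mathcal P$, large fixed $K$ | $n^{O(K^2)}$ | $n^{\Omega(K^2/\log^3K)}$ |
| $n_o<\mathcal R$ | polynomial | |
| $n_o\le K\mathcal R$, any fixed $K>1$ | $n^{O(\log n)}$ | $n^{\Omega(\log n)}$ |

- We determine the cost of exceeding the permeance by a factor $K$, up to a factor $\log^3K$ in the exponent (Theorems 1 and 2).
- We show that the constant $1$ in the elementary condition $n_o<\mathcal R$ cannot be increased in polynomial time, and we determine the complexity above it (Theorems 3 and 4).
- Both lower bounds hold when the outliers add only one dimension to $\mathcal U$, as is assumed in [1, Theorem 2].

### A. Notation

We write $\|y\|_0$ for the number of nonzero entries of $y$, $y_H$ for its restriction to an index set $H$, and $1_H$ for the indicator of $H$. The complement of $H$ is $H^c$, and $[n]=\{1,\dots,n\}$. The function $\log$ and the Shannon entropy $\mathbb H$ use base 2.

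Inputs are rational, and $\ell$ denotes their bit length. Upper bounds on time omit a factor polynomial in $\ell$. Finding $\mathcal U$ and finding the set of outliers are equivalent up to polynomial time. An algorithm *solves* an instance if it outputs that set with probability at least $2/3$.

## II. Related Works

With well spread inliers, Outlier Pursuit [6] and the estimators of Maunu and Lerman [5] tolerate about $n_i/r$ arbitrary outliers, up to logarithmic factors. Stronger results use further assumptions. For data in general position, an inlier fraction above $r/M_1$ suffices [7], and Tyler's estimator has a sharp transition at that point [8]. For Gaussian-like inliers, list decoding tolerates a majority of outliers [9].

### A. Review of Innovation Search

The direction search (1) comes from Innovation Pursuit [2], and its quadratic version yields leverage scores [3]. The same linear program is used to find sparse vectors in subspaces [13], [14]. Those works identify a $1/\sqrt r$ barrier for that program on random data. Innovation Values are also known as $\ell_1$ sensitivities. Lemma 6(a) below is a form of the known lower bound on sensitivities [15].

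### B. Connection and Contrast to Earlier Hardness Results

Hardt and Moitra [7] prove Small Set Expansion hardness below the inlier fraction $r/M_1$. Fomin et al. [10] exclude time $f(M_1)n^{o(M_1)}$ under ETH. Bhattiprolu et al. [11] prove that the sparsest vector in a real subspace is hard to approximate, which corresponds to $\operatorname{rank}D=r+1$.

These results do not bound $n_o$ in terms of $\mathcal P$ or $\mathcal R$, so they leave open whether $\ell_1$ recovery conditions can be improved. The closest earlier result of that type known to us concerns a different problem. Çivril [12] proves Unique Games hardness of $k$-sparse approximation at coherence $k^{-1+\varepsilon}$, a factor $k^\varepsilon$ away from the known algorithms.

### C. Sources of the Techniques

Our algorithms use Maurey's sampling method, as in the quasi-polynomial algorithm of [16]. Theorem 1 needs a version that preserves linear equations, in the spirit of [17]. Dividing a formula into about $\sqrt m$ groups is familiar from birthday repetition [18].

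Theorem 2 shares a symmetric matrix among several blocks, as in Blom's scheme [19]. It combines subspace designs [20] with the discrete Brascamp–Lieb inequality [22], a combination used for list recovery in [21]. We prove the case we need by the doubling argument of [23].

Theorem 4 uses the equality case of the Donoho–Stark uncertainty principle [25] in symplectic form. Fickus and Lake [24] showed that Lagrangian subspaces give the extremal dependent sets of the closely related symplectic frames. Our stability proof uses Freiman's small doubling argument [30]. Tensor squares are used to create gaps in [11], [26].

## III. Proposed Approach

### A. An Illustrative Example

A single ranking by Innovation Value fails against two arbitrary outliers, whatever the inliers are. Let $a$ be a least innovative column of $A$, and let $1/R$ be its Innovation Value. Take a unit vector $q\perp\mathcal U$ and an acute angle $\varphi$ with $\tan\varphi\le1/R$. Add the outliers
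$$
b_1=q,\qquad b_2=a\cos\varphi+q\sin\varphi .
$$
If $c^Tb_2=1$, then $\|D^Tc\|_1\ge1+R|c^Ta|+|c^Tq|\ge1+R/\cos\varphi$.

For any inlier, an optimal direction $c\in\mathcal U$ computed from $A$ has $\|A^Tc\|_1\le R$ and $|c^Ta|\le1$. Its cost in (1) is therefore at most $R+1$. For $b_1$, the direction $q$ costs at most $2\le R+1$. So $b_2$ is strictly the least innovative column, and iSearch places it in the basis.

Algorithm 1 instead deletes the most innovative columns and recomputes the values after each deletion.

### B. Three Statistics of the Inliers

By homogeneity and linear programming duality,
$$
x_D(j)=\max_{y=D^Tc\ne0}\frac{|y(j)|}{\|y\|_1}=\min\{\|t\|_\infty:\ Dt=d_j\}. \tag{2}
$$
Hence $\mathcal R$ is the minimum of $\|y\|_1/\|y\|_\infty$ over nonzero $y$ in the row space of $A$. Also, an inlier has Innovation Value at most $1/\mathcal R$ in every matrix that contains all the inliers.

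Let $\mathcal G$ be the minimum of $\|y\|_0$ over the same vectors. Every $r$-dimensional subspace other than $\mathcal U$ misses at least $\mathcal G$ inliers, so $n_o<\mathcal G$ implies identifiability [5]. We have
$$
\mathcal P\le\mathcal R\le\mathcal G,\qquad \mathcal R\le n_i/\sqrt r, \tag{3}
$$
where the last bound follows from Lemma 6(a).

The first inequality can be far from equality. If $A$ consists of $n_i/r$ copies of each of $r$ independent unit vectors, then $\mathcal R=n_i/r$. For $r\ge2$, the permeance tends to zero as these vectors approach each other.

---

**Algorithm 1: Subspace Recovery with Arbitrary Outliers**

**Input.** The matrix $D$, the dimension $r$, and a parameter $K>0$.

**1. Pruning.** While $\operatorname{rank}D>r+K^2$, delete a column of largest Innovation Value. If the rank is now $r$, output the column space.

**2. If the promise is $n_o\le K\mathcal P$:**

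**2.1** For every set of at most $\lceil8K^2\rceil$ columns, list the span of the other columns.

**2.2** Enumerate all sets $S$ of at most $K^2$ columns and all $\xi\in[n]^S$. Also enumerate all combinations $q$ of at most $13K^2$ columns with coefficients in $n^{-2}\mathbb Z\cap[-n,n]$. Solve
$$
\min_c\ \|D^Tc\|_1-q^Tc\quad\text{subject to}\quad d_l^Tc=\xi_l\ \ (l\in S). \tag{4}
$$
If there is a minimizer, list the span of the columns orthogonal to it.

**2′. If the promise is $n_o\le K\mathcal R$:** Enumerate the value of $n_o$ and all advice strings of at most $72K^2\ln(2n)$ symbols. A symbol is an integer in $[n]$ or a signed column index. For each choice, repeat the following while the rank exceeds $r$.

- If some column has Innovation Value above $K/n_o$, delete it.
- Otherwise, let $W$ be the square matrix whose $j$th row is an optimal $t$ in (2). Read an integer $N$ and a sequence of signed indices from the advice. Add the corresponding signed columns of $W$. Delete the $N$ data points where this sum is largest in absolute value.

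If rank $r$ is reached, list the column space. Abandon the choice if more advice is needed.

**3. Output.** The listed $r$-dimensional subspace that contains the most columns of the original matrix.

---

## IV. Theoretical Studies

Each theorem is followed by a sketch and a discussion, and the complete proofs are in the Appendix. Only the lower bounds use the following hypothesis.

**Assumption 1 (randomized ETH).** For some $\gamma_0>0$, no bounded-error randomized algorithm decides 3-SAT on $m$ variables in time $O(2^{\gamma_0m})$.

### A. Outliers Beyond the Permeance

**Theorem 1.** *Suppose $D$ follows Data Model 1, $K\ge1$, and $n_o\le K\mathcal P$. Algorithm 1 runs in time $n^{O(K^2)}$, and $\mathcal U$ is among its candidates. If the instance is identifiable, the output is $\mathcal U$.*

**Proof Sketch:** After pruning, the outliers span at most $K^2$ dimensions modulo $\mathcal U$. Their contribution to the gradient of $\|D^Tc\|_1$ can be reproduced by $O(K^2)$ of them, exactly modulo $\mathcal U$ and to within $\mathcal P/2$ inside $\mathcal U$. The linear term of (4) cancels this contribution.

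Theorem 1 needs no distribution for the outliers and has no parameter like $\beta$. The next result shows that its quadratic exponent is essentially optimal.

**Theorem 2.** *Under Assumption 1, there are constants $c>0$ and $K_0$ with the following property. For every fixed $K\ge K_0$, no algorithm with running time*
$$
O\big(\ell^{\,cK^2/\log^3K}\big)
$$
*solves all identifiable instances with $n_o\le K\mathcal P$. This holds even if $\operatorname{rank}D=r+1$ and every outlier is at distance at least $1/K$ from $\mathcal U$.*

**Proof Sketch:** A satisfying assignment is written as a symmetric matrix and distributed over $k$ blocks. Linear consistency equations make it the only $k$-sparse solution, up to scaling. We then guess the values of some random linear measurements of this solution. The guess is much cheaper than finding the assignment, and it raises the permeance to order $\sqrt k/\log k$.

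In particular, no polynomial-time algorithm tolerates $K(n)\mathcal P$ outliers for any function $K(n)\to\infty$.

### B. A Sharp Threshold at the Innovation Value

**Theorem 3.** *Suppose $D$ follows Data Model 1.*

*(a) If $n_o<\mathcal R$, Step 1 of Algorithm 1 with any $K<1$ recovers $\mathcal U$ in polynomial time.*

*(b) If $K\ge1$ and $n_o\le K\mathcal R$, Algorithm 1 runs in time $n^{O(K^2\log n)}$, and $\mathcal U$ is among its candidates. If the instance is identifiable, the output is $\mathcal U$.*

**Proof Sketch:** While outliers remain, one of them has Innovation Value at least $1/n_o$. This gives (a). For (b), a vector supported on the outliers is approximated entrywise by an average of few signed columns of $W$.

**Theorem 4.** *Under Assumption 1, for all $\varepsilon>0$ and $C>1$ there is $c>0$ such that no algorithm with running time $O(\ell^{\,c\log\ell})$ solves all instances with*
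$$
n_o\le(1+\varepsilon)\mathcal R\qquad\text{and}\qquad\mathcal G\ge Cn_o .
$$
*This holds even if $\operatorname{rank}D=r+1$, $r\ge cn$, and $n_o=\sqrt{2n}$.*

**Proof Sketch:** We start from a space of functions fixed by a symplectic Fourier transform. Its sparsest vectors are indicators of Lagrangian subspaces, and their sparsity equals the smallest $\ell_1/\ell_\infty$ ratio in the space. There are $n^{\Theta(\log n)}$ of them, enough to encode a formula with $\Theta(\log^2n)$ variables. Symmetric tensor squares then increase our bound on $\mathcal G/n_o$ and preserve our bound on $\mathcal R/n_o$.

In these instances, every competing subspace misses at least $C$ times as many points as $\mathcal U$. The hardness therefore does not come from near ties.

Moreover, $\mathcal R$ has order $n_i/\sqrt r$. By (3) this is the largest possible order, and it is the order for uniformly random inliers. Even inliers whose Innovation Values have optimal order leave no room to improve the condition $n_o<\mathcal R$ by a constant factor.

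## V. Conclusion

With arbitrary outliers, a permeance condition can be relaxed by any constant factor $K$, at a cost of $n^{K^{2-o(1)}}$ under ETH. The condition given by the Innovation Values is weaker, and it cannot be relaxed by any constant factor in polynomial time.

Our results concern noiseless data. The lower bounds are worst-case over the inliers and do not assert hardness of the random models in [1]. In particular, the permeance of the instances in Theorem 2 is far below $n_i/\sqrt r$. We leave open the factor $\log^3K$ in Theorem 2 and the optimal dependence on $K$ in Theorem 3(b).

# Appendix

## VI. Proofs of the Presented Theoretical Results

We first state four lemmas used in the main proofs. All lemmas are proved in Section VII. The first is a standard fact from compressed sensing.

**Lemma 5.** *There is $c_0>0$ such that the following holds for all sufficiently large $L$ and all $M\ge L$. If $E\in\{\pm1\}^{L\times M}$ is uniformly random, then with probability at least $0.9$, every $u\in\ker E$ satisfies*
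$$
\|u\|_1\ge c_0\sqrt{L/\log M}\,\|u\|_2 .
$$

**Lemma 6.** *(a) Every subspace of $\mathbb R^m$ of dimension $e\ge1$ contains $y\ne0$ with $\|y\|_\infty/\|y\|_1\ge\sqrt e/m$.*

*(b) If $n_o\le K\mathcal R$, Step 1 of Algorithm 1 deletes only outliers.*

Both reductions start from the following *column problem*. The input consists of lists $\Lambda_1,\dots,\Lambda_s\subseteq\{0,1\}^s$. A solution is a symmetric matrix $Q\in\{0,1\}^{s\times s}$ whose $i$th column lies in $\Lambda_i$ for every $i$.

**Lemma 7.** *Under Assumption 1, there is $\gamma>0$ such that no randomized algorithm with running time $O(2^{\gamma s^2})$ finds the solution, with probability at least $1/2$, of every column problem that has exactly one solution.*

The next lemma turns a sparse vector problem into unit-norm data. Let $V\subseteq\mathbb R^I$ be a subspace with a rational basis, and let $0<\eta\le1/2$ be rational. Let $\pi_z$ be the orthogonal projection of the $z$th coordinate vector onto $V$. Define $D(V,\eta)$ to have the $2|I|$ columns
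$$
d_z^\pm=\frac{\big(2\eta\pi_z,\ \pm(1-\eta^2\|\pi_z\|_2^2)\big)}{1+\eta^2\|\pi_z\|_2^2},\qquad z\in I.
$$
These are rational unit vectors. They can be computed in polynomial time from linear equations defining $V$.

**Lemma 8.** *Suppose $1_H\in V$, $0<2|H|<|I|$, and $\|y\|_0>|H|$ for every $y\in V$ that is not a multiple of $1_H$. Then $D(V,\eta)$, with $r=\dim V$, is an identifiable instance of rank $r+1$. Its outliers are the columns $d_z^\pm$ with $z\in H$, and each is at distance at least $\eta/\sqrt{|H|}$ from $\mathcal U$.*

*Put $m=|H^c|$, and let $y$ range over the nonzero vectors of $V$ orthogonal to $1_H$.*

*(a) If $\|y_{H^c}\|_1\ge\lambda\|y\|_2$ for all such $y$, then $\mathcal P\ge\min(2\eta\lambda,m/2)$.*

*(b) If $\|y_{H^c}\|_1\ge\lambda\|y_{H^c}\|_\infty$ for all such $y$, then $1/\mathcal R\le(1+\eta^2)/(2\lambda)+1/m$.*

*(c) If $\|y_{H^c}\|_0\ge\lambda$ for all such $y$, then $\mathcal G\ge\min(2\lambda,m)$.*

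### A. Proof of Theorem 1

Step 2 enumerates $n^{O(K^2)}$ choices, so it suffices to show that one of them gives $\mathcal U$.

By (3) and Lemma 6, pruning keeps all inliers. Let $b_1,\dots,b_m$ be the remaining outliers, and let $\bar b_j\ne0$ be their projections onto $\mathcal U^\perp$. These projections span a space of dimension $e\le K^2$. Put $t=\lceil8K^2\rceil$. If $m\le t$, Step 1 or Step 2.1 finds $\mathcal U$. Assume $m>t$, which gives $\mathcal P\ge m/K>8$.

*Choice of $S$ and $\xi$.* Choose $e$ indices $S$ for which the vectors $\bar b_l$, $l\in S$, span the largest volume. By Cramer's rule,
$$
\bar b_j=\sum_{l\in S}\lambda_{jl}\bar b_l,\qquad|\lambda_{jl}|\le1. \tag{5}
$$
For each $\xi\in[n]^S$ there is $c^*\in\mathcal U^\perp$ with $b_l^Tc^*=\xi_l$ for $l\in S$. Then $b_j^Tc^*=\sum_l\lambda_{jl}\xi_l$, which vanishes with probability at most $1/n$ for a random $\xi$. Since $m<n$, we can fix $\xi$ so that none of these numbers vanishes. Let $\sigma_j$ be their signs.

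*Choice of $q$.* Consider the polytope of all $w\in[0,m/t]^m$ that satisfy the $e+1$ equations
$$
\sum_jw_j=m,\qquad\sum_j(w_j-1)\sigma_j\bar b_j=0 .
$$
It contains the all-ones vector. Let $w$ minimize
$$
\Phi(w)=\Big\|\sum_j(w_j-1)\sigma_jb_j\Big\|_2^2+2\sum_jw_j\Big(\frac mt-w_j\Big)
$$
over this polytope. Comparison with the all-ones vector gives $\Phi(w)\le2m^2/t\le\mathcal P^2/4$. Hence $g=\sum_j(w_j-1)\sigma_jb_j$ lies in $\mathcal U$ and has norm at most $\mathcal P/2$.

Let $J=\{j:0<w_j<m/t\}$. The perturbations $\Delta\in\mathbb R^J$ that preserve the equations form a space of dimension at least $|J|-e-1$. On this space, second-order optimality gives
$$
\Big\|\sum_{j\in J}\Delta_j\sigma_jb_j\Big\|_2^2\ge2\|\Delta\|_2^2 .
$$
The left side is a positive semidefinite form with trace $|J|$ on $\mathbb R^J$. Therefore $|J|\ge2(|J|-e-1)$, that is, $|J|\le2e+2$.

At most $t$ coordinates of $w$ equal $m/t$, so $\|w\|_0\le t+2e+2\le13K^2$. Round each $w_j$ down to a multiple $\hat w_j$ of $n^{-2}$, and set $q=\sum_j\hat w_j\sigma_jb_j$. Step 2.2 enumerates this vector.

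*Optimality.* Let $c^*+\delta$ be feasible for (4), and let $\delta_{\mathcal U}$ be the projection of $\delta$ onto $\mathcal U$. By (5), the vector $b_j-\sum_l\lambda_{jl}b_l$ lies in $\mathcal U$ and has norm at most $e+1\le n$. Since $b_l^T\delta=0$ for $l\in S$,
$$
|b_j^T\delta|\le n\|\delta_{\mathcal U}\|_2\quad\text{for all }j. \tag{6}
$$
Moving from $c^*$ to $c^*+\delta$ increases the objective by at least
$$
\|A^T\delta\|_1-g^T\delta+\sum_j(w_j-\hat w_j)\sigma_jb_j^T\delta\ \ge\ \Big(\frac{\mathcal P}2-1\Big)\|\delta_{\mathcal U}\|_2 .
$$
Thus $c^*$ is optimal, and every minimizer has $\delta_{\mathcal U}=0$. By (6), it then has $D^T\delta=0$. The columns orthogonal to it are exactly the inliers. ∎

### B. Proof of Theorem 2

Let $k$ be a large integer, to be chosen from $K$, and put $h=\lfloor k/(3\log k)\rfloor$. Take a column problem with a unique solution $Q$. By adding $O_k(1)$ zero rows and columns, we may assume that $s=hb$ with $b$ large in terms of $k$.

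Choose $F_1,\dots,F_k\in\mathbb F_2^{s\times b}$ as follows. The matrix $[F_1\cdots F_h]$ is the identity, and the other $F_j$ are independent and uniform. For $a\in\mathbb F_2^{s\times b}$, write $\phi_j(a)=F_j^Ta$.

**Lemma 9.** *If $b\ge k^3+k+10$, the following holds with probability at least $0.99$. For every $X\subseteq\mathbb F_2^{s\times b}$ with $1\le|X|\le k$, and every $J\subseteq[k]$ with $|J|\ge k/2$, some map $\phi_j$ with $j\in J$ takes some value exactly once on $X$.*

Assume that this event holds.

*The consistency equations.* For $i\le h$, let $\Sigma_i$ consist of the matrices whose $b$ columns belong, in order, to $\Lambda_{(i-1)b+1},\dots,\Lambda_{ib}$. For $i>h$, let $\Sigma_i=\mathbb F_2^{s\times b}$. Put
$$
I=\{(i,a):\ i\in[k],\ a\in\Sigma_i\}.
$$
Then $s^2/h\le\log|I|\le2s^2/h$. The coordinates with first index $i$ form *block* $i$.

Let $V_0\subseteq\mathbb R^I$ be defined by
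$$
\sum_{a:\ \phi_j(a)=g}y(i,a)=\sum_{a:\ \phi_i(a)=g^T}y(j,a)\qquad(i,j\in[k],\ g\in\mathbb F_2^{b\times b}). \tag{7}
$$
Summing over $g$ shows that all blocks of $y\in V_0$ have the same sum, which we call $\mu(y)$. Let $H=\{(i,QF_i):i\in[k]\}$. Since $Q$ is symmetric, $1_H\in V_0$.

*Uniqueness.* Let $y\in V_0$ be nonzero with $\|y\|_0\le k$. We show that $y$ is a multiple of $1_H$.

Suppose $\mu(y)=0$. Every nonzero block has at least two nonzero entries, so the set $J$ of zero blocks has $|J|\ge k/2$. Apply Lemma 9 to the support $X$ of a nonzero block $i$. For some $j\in J$ and some $g$, the left side of (7) has exactly one nonzero term and the right side is zero. This is impossible.

Hence $\mu(y)\ne0$. Each block $i$ then has exactly one nonzero entry, equal to $\mu(y)$, at some $a_i$. Equation (7) gives $F_j^Ta_i=(F_i^Ta_j)^T$.

For $i,j\le h$, this says that $[a_1\cdots a_h]$ is symmetric. It therefore solves the column problem and equals $Q$. For arbitrary $i$ and all $j\le h$, we obtain $F_j^Ta_i=F_j^TQF_i$. Thus $a_i=QF_i$, and $y=\mu(y)1_H$.

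*Creating permeance.* Let
$$
L=\Big\lfloor\frac{\gamma s^2}{4\log(2k+1)}\Big\rfloor,
$$
with $\gamma$ from Lemma 7. Draw a uniform sign matrix $E$ with $L$ rows and with columns indexed by $I$. For $f\in\{-k,\dots,k\}^L$, put
$$
V_f=\{y\in V_0:\ Ey=\mu(y)f\}.
$$
There are at most $2^{\gamma s^2/4}$ choices of $f$. One of them is $f^*=E1_H$, and $1_H\in V_{f^*}$.

Let $y\in V_{f^*}$ be orthogonal to $1_H$, and put $u=y-\mu(y)1_H$. Then $Eu=0$ and $\|u\|_2\ge\|y\|_2$. Each block of $u$ sums to zero and has one coordinate in $H$, so $\|u_H\|_1\le\|u_{H^c}\|_1$.

We also have $L/\log|I|\ge\gamma h/(10\log(2k+1))$. On the event of Lemma 5, therefore,
$$
\|y_{H^c}\|_1=\|u_{H^c}\|_1\ge\tfrac12\|u\|_1\ge c_1\frac{\sqrt k}{\log k}\|y\|_2,
$$
where $c_1>0$ depends only on $\gamma$.

By Lemma 8, the instance $D(V_{f^*},1/2)$ is identifiable and has rank $r+1$. It has $n_o=2k$ and $\mathcal P\ge c_1\sqrt k/\log k$. Choose $k$ as the largest integer with $(2/c_1)\sqrt k\log k\le K$. Then
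$$
n_o\le K\mathcal P,\qquad k=\Theta(K^2/\log^2K),\qquad h=\Theta(K^2/\log^3K).
$$
For large $K$, the outliers are at distance at least $1/(2\sqrt k)\ge1/K$ from $\mathcal U$.

*Running time.* The construction time and bit length of each $D(V_f,1/2)$ are at most $|I|^{C_1}\le2^{2C_1s^2/h}$, for an absolute constant $C_1$. Suppose an algorithm solves the instances of the theorem in time $O(\ell^\alpha)$, where $\alpha=\gamma h/(8C_1)$. For large $K$, we have $\alpha\ge1$.

Run it for every $f$, stopping each run at this time bound. From each output, read a candidate matrix and check it against the lists. The run with $f=f^*$ reveals $H$, and hence $Q$, with overall probability at least $0.99\cdot0.9\cdot2/3>1/2$.

The total time is $2^{\gamma s^2/2}\operatorname{poly}(s)$. This contradicts Lemma 7, since padding changed $s$ by only $O_k(1)$. As $\alpha=\Theta(K^2/\log^3K)$, the theorem follows. ∎

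### C. Proof of Theorem 3

For all $K<1$, Step 1 is the same procedure: it deletes columns until the rank is $r$. Part (a) follows from Lemma 6(b), applied with any $K<1$ such that $n_o\le K\mathcal R$.

For (b), put $\rho=n_o/K\le\mathcal R$. We construct an advice string for which Step 2′ deletes only outliers. A column with Innovation Value above $1/\rho$ is an outlier, so deletions of the first kind are safe.

In a round that uses advice, (2) shows that all entries of $W$ have absolute value at most $1/\rho$. It also shows that $Wy=y$ for every $y$ in the current row space.

Since the rank exceeds $r$, this space contains a vector $y$ supported on the outliers with $\|y\|_1=1$. We have $\sum_{N\le n_o}1/(2\sqrt{Nn_o})<1$. Hence, for some $N\le n_o$, at least $N$ entries of $y$ have absolute value at least
$$
\vartheta=\frac1{2\sqrt{Nn_o}} .
$$
From $\vartheta\le\|y\|_\infty\le1/\rho$, we get $Nn_o/\rho^2\ge1/4$.

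Draw $j$ with probability $|y(j)|$, and take column $j$ of $W$ multiplied by the sign of $y(j)$. This random vector has mean $y$. Let $\hat y$ be the average of $t$ independent draws. Hoeffding's inequality gives
$$
\mathbb P\big[\|\hat y-y\|_\infty\ge\vartheta/2\big]\le2n\exp\Big(-\frac{t\rho^2}{32Nn_o}\Big).
$$
The right side is below $1$ for
$$
t=\Big\lfloor\frac{32Nn_o\ln(2n)}{\rho^2}\Big\rfloor+1\le\frac{36Nn_o\ln(2n)}{\rho^2}.
$$
Fix draws with $\|\hat y-y\|_\infty<\vartheta/2$. Then $|\hat y|<\vartheta/2$ on the inliers, while at least $N$ entries of $|\hat y|$ exceed $\vartheta/2$. The $N$ deleted columns are therefore outliers.

The values of $N$ over all rounds sum to at most $n_o$. So the values of $t$ sum to at most $36K^2\ln(2n)$, and the advice has at most twice that many symbols. There are $n^{O(K^2\log n)}$ such strings. ∎

### D. Proof of Theorem 4

Choose a prime $p\ge11$ and a rational $0<\eta\le1/2$ such that
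$$
(1+\eta^2)/\theta\le1+\varepsilon/2,\qquad\text{where }\theta=1-1/p .
$$
Take a column problem with a unique solution $Q$ and with $s$ large. Let $N=p^s$ and $I=\mathbb F_p^s\times\mathbb F_p^s$, with the symplectic form
$$
\omega\big((u,a),(u',a')\big)=u^Ta'-a^Tu' .
$$
Write $z\perp w$ if $\omega(z,w)=0$. A subspace $H\subseteq I$ is *Lagrangian* if $H=H^\perp$. Equivalently, $|H|=N$ and its elements are pairwise orthogonal.

Put $\kappa(z,w)=1$ if $z\perp w$, and $\kappa(z,w)=-1/(p-1)$ otherwise. Let $V_0\subseteq\mathbb R^I$ be defined by
$$
Ny(z)=\sum_{w\in I}\kappa(z,w)y(w)\qquad(z\in I). \tag{8}
$$

**Lemma 10.** *Let $H$ be Lagrangian and let $y\in V_0$.*

*(a) We have $1_H\in V_0$ and $\|y\|_1\ge N\|y\|_\infty$.*

*(b) We have $\|y_{H^c}\|_1\ge\theta N\|y_{H^c}\|_\infty$. If $y_{H^c}=0$, then $y$ is a multiple of $1_H$.*

*(c) If $0<\|y\|_0\le1.001N$, then $y$ is a multiple of the indicator of some Lagrangian.*

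*(d) We have $\dim V_0\ge N^2/(2p)$.*

Declare the following points forbidden: all $(0,a)$ with $a\ne0$, and all $(e_i,a)$ with $a\notin\Lambda_i$. Here $e_i$ is the $i$th coordinate vector, and each list is regarded as a subset of $\mathbb F_p^s$. Let $V_1$ consist of the vectors in $V_0$ that vanish at all forbidden points. There are at most $(s+1)N$ such points, so $\dim V_1\ge N^2/(3p)$ for large $s$.

A Lagrangian avoids the points of the first kind exactly when it is the graph $\{(u,Q'u)\}$ of a symmetric matrix $Q'$. It also avoids the second kind exactly when $Q'$ solves the column problem. Thus $H_1=\{(u,Qu):u\in\mathbb F_p^s\}$ is the only Lagrangian whose indicator lies in $V_1$.

Say that a pair $(V,H)$ with $1_H\in V$ has *margin* $\zeta$ if every $y\in V$ satisfies:

1. $\|y\|_1\ge|H|\,\|y\|_\infty$;
2. $\|y_{H^c}\|_1\ge\theta|H|\,\|y_{H^c}\|_\infty$;
3. $\|y\|_0\ge1.001|H|$ and $\|y_{H^c}\|_0\ge\zeta|H|$, unless $y$ is a multiple of $1_H$.

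Since $\theta>0.9$, Lemma 10 shows that $(V_1,H_1)$ has margin $0.9$.

**Lemma 11.** *Suppose $(V,H)$ has margin $\zeta\ge0.9$. Let $V'$ be the space of symmetric matrices whose columns lie in $V$, with coordinates indexed by ordered pairs. Then $(V',H\times H)$ has margin $1.001\zeta$, and $\dim V'\ge(\dim V)^2/2$.*

Apply Lemma 11 a constant number $j$ of times, where $0.9\cdot1.001^j\ge C$. We obtain a pair $(V,H)$ of margin $C$. It has $|H|=N^{2^j}$, an index set of size $|H|^2$, and $\dim V=\Omega(|H|^2)$. Equations for $V$ can be computed without knowing $Q$.

By Lemma 8, the instance $D(V,\eta)$ has rank $r+1$, with $n=2|H|^2$, $r=\Omega(n)$ and $n_o=2|H|=\sqrt{2n}$. For large $s$,
$$
\frac{n_o}{\mathcal R}\le\frac{1+\eta^2}{\theta}+\frac2{|H|-1}\le1+\varepsilon,\qquad
\mathcal G\ge\min\big(2C|H|,\ |H|^2-|H|\big)=Cn_o .
$$
Its outliers determine $H$, hence $H_1$, and hence $Q$.

The construction time and bit length are at most $2^{C_2s}$, where $C_2$ depends only on $\varepsilon$ and $C$. An algorithm with running time $O(\ell^{c\log\ell})$ would find $Q$ in time $O(2^{cC_2^2s^2})$. For $c\le\gamma/C_2^2$, this contradicts Lemma 7. Decreasing $c$ if necessary also gives $r\ge cn$. ∎

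## VII. Proofs of the Intermediate Results

**Proof of Lemma 5.** By [27, Theorem 5.2], there is an absolute constant $c'>0$ with the following property. With probability at least $1-2e^{-c'L}$, every $v$ with at most $t=\lfloor c'L/\log M\rfloor$ nonzero entries satisfies
$$
\tfrac12\|v\|_2\le\|Ev\|_2/\sqrt L\le\tfrac32\|v\|_2 .
$$
If $t=0$, the lemma follows from $\|u\|_1\ge\|u\|_2$.

Otherwise, split $u\in\ker E$ into pieces $u_0,u_1,\dots$ of $t$ entries each, in decreasing order of magnitude. Then $\sum_{j\ge1}\|u_j\|_2\le\|u\|_1/\sqrt t$. The equation $Eu=0$ gives $\|u_0\|_2\le3\sum_{j\ge1}\|u_j\|_2$. Hence $\|u\|_2\le4\|u\|_1/\sqrt t$. ∎

**Proof of Lemma 6.** (a) The orthogonal projection $\Pi$ onto the subspace has a diagonal entry $\Pi_{jj}\ge e/m$. Its $j$th column $y$ satisfies $\|y\|_\infty\ge\Pi_{jj}$ and $\|y\|_1\le\sqrt m\,\|y\|_2=\sqrt{m\Pi_{jj}}$.

(b) Suppose the current matrix contains all inliers and has rank $r+e$ with $e>K^2$. The vectors $D^Tc$ with $c\in\mathcal U^\perp$ form an $e$-dimensional space supported on at most $n_o$ coordinates. By (a) and (2), some Innovation Value is at least $\sqrt e/n_o>K/n_o\ge1/\mathcal R$. No inlier has such a large value. ∎

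**Proof of Lemma 7.** We use two published results.

- If 3-CNF formulas on $m$ variables with at most one satisfying assignment can be decided in randomized time $O(2^{\delta m})$ for every $\delta>0$, then Assumption 1 is false [28].
- For every $\delta>0$, a 3-CNF formula can be written, in time $2^{\delta m}\operatorname{poly}(m)$, as a disjunction of at most $2^{\delta m}$ 3-CNF formulas on the same variables, each with $O_\delta(m)$ clauses [29].

If the original formula has at most one solution, so does each formula in the disjunction. Replace every occurrence of a variable by a new copy, and link the copies by a cycle of implications. This preserves unique satisfiability and unsatisfiability. It leaves $O_\delta(m)$ variables, each in at most three clauses.

It now suffices to reduce such a formula, on $m'$ variables, to a column problem with $s=O(\sqrt{m'})$ whose solutions correspond bijectively to the satisfying assignments. Algorithms with running time $O(2^{\gamma s^2})$ for every $\gamma>0$ would then contradict Assumption 1, because each run can be stopped at its time bound and its output checked.

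Each variable shares a clause with at most six others. Color the variables with seven colors so that variables sharing a clause get different colors. Split the color classes into $O(\sqrt{m'})$ groups of size at most $\lceil\sqrt{m'}\rceil$.

Say that two clauses conflict if they contain variables from a common group. Each clause conflicts with at most $9\lceil\sqrt{m'}\rceil$ others. Greedy coloring therefore divides the clauses into $O(\sqrt{m'})$ groups without internal conflicts. Between a variable group and a clause group there is now at most one occurrence of a variable in a clause.

Index the rows and columns of $Q$ by all the groups. If variable group $i$ and clause group $j$ share an occurrence, the entries $Q_{ij}=Q_{ji}$ represent the value of that variable. The lists require all other entries to be zero. The list of a variable group requires entries that represent the same variable to agree. The list of a clause group requires its clauses to be satisfied. This gives the bijection, and the lists can be built in time $2^{O(s)}$. ∎

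**Proof of Lemma 8.** All columns lie in $V\oplus\mathbb R$. For $c=(y,\tau)$ in this space,
$$
c^Td_z^\pm=\alpha_zy(z)\pm\beta_z\tau,\qquad\frac{2\eta}{1+\eta^2}\le\alpha_z\le2\eta,\qquad\frac35\le\beta_z\le1, \tag{9}
$$
where $\alpha_z$ and $\beta_z$ do not depend on $c$.

Let $\mathcal U$ be the orthogonal complement of $(1_H,0)$ in $V\oplus\mathbb R$. By (9), $d_z^\pm$ lies in $\mathcal U$ exactly when $z\notin H$. Otherwise, its distance from $\mathcal U$ is $\alpha_z/\sqrt{|H|}\ge\eta/\sqrt{|H|}$.

If $c\in\mathcal U$ is orthogonal to all inliers, then $\tau=0$ and $y$ is supported in $H$. So $y$ is a multiple of $1_H$ and is orthogonal to $1_H$, which gives $c=0$. Thus the inliers span $\mathcal U$, and the data span $V\oplus\mathbb R$.

If $\tau\ne0$, at least one column in every pair $d_z^\pm$ is not orthogonal to $c$. If $\tau=0$, exactly the pairs with $y(z)\ne0$ are not orthogonal to $c$. This proves (c).

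The same count shows that every hyperplane of $V\oplus\mathbb R$ other than $\mathcal U$ misses more than $2|H|$ columns. Any $r$-dimensional subspace other than $\mathcal U$ meets $V\oplus\mathbb R$ inside such a hyperplane, so the instance is identifiable.

Finally, the identity $|a+b|+|a-b|=2\max(|a|,|b|)$ and (9) give
$$
\|A^Tc\|_1\ge\max\Big(\frac{4\eta}{1+\eta^2}\|y_{H^c}\|_1,\ m|\tau|\Big),\qquad
\|A^Tc\|_\infty\le2\eta\|y_{H^c}\|_\infty+|\tau| .
$$
Part (a) follows because $\max(\|y\|_2,|\tau|)\ge1/\sqrt2$ for a unit vector $c$. Part (b) follows by bounding each term of the second inequality with the first. ∎

**Proof of Lemma 9.** *Step 1: subspaces.* We first show that, with probability at least $0.99$, every subspace $W\subseteq\mathbb F_2^s$ of dimension at most $k$ satisfies
$$
\sum_{j=1}^k\dim(W\cap\ker F_j^T)\le h\dim W. \tag{10}
$$
Suppose for now that all the $F_j$ are independent and uniform. There are at most $2^{hbt}$ subspaces $W$ of dimension $t$. For each, there are at most $2^{k^3}$ choices of subspaces $W_1,\dots,W_k\subseteq W$. The probability that $W_j\subseteq\ker F_j^T$ for all $j$ is $2^{-b\sum_j\dim W_j}$.

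A union bound over the choices with $\sum_j\dim W_j\ge ht+1$ shows that (10) fails with probability at most $k2^{k^3-b}\le2^{-10}$.

The matrix $[F_1\cdots F_h]$ is invertible with probability greater than $1/4$. Condition on this event and multiply all the $F_j$ by its inverse. This preserves (10) and produces the distribution in the lemma. The failure probability is therefore at most $2^{-8}$.

Inequality (10) extends to subspaces $W\subseteq\mathbb F_2^{s\times b}$ of dimension at most $k$, with $\ker\phi_j$ in place of $\ker F_j^T$. To see this, let $W^{(l)}$ be the space of $l$th columns of the matrices in $W$ whose first $l-1$ columns vanish. Then $\dim W=\sum_l\dim W^{(l)}$ and $(W\cap\ker\phi_j)^{(l)}\subseteq W^{(l)}\cap\ker F_j^T$. Apply (10) to each $W^{(l)}$ and sum.

*Step 2: distributions.* Fix $X$ and $J$. For a random variable $Z$ with values in the span of $X$, put
$$
\Psi(Z)=(|J|-h)\,\mathbb H(Z)-\sum_{j\in J}\mathbb H(\phi_j(Z)).
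$$
If $Z$ is uniform on a coset of a subspace $W$, then Step 1 gives
$$
\Psi(Z)=\sum_{j\in J}\dim(W\cap\ker\phi_j)-h\dim W\le0 .
$$
We claim that $\Psi\le0$ for all distributions. By compactness, we can choose a maximizer $Z$ of $\Psi$ that has the largest entropy among all maximizers. Let $Z_1,Z_2$ be independent copies of it, and let $Y=Z_1+Z_2$. The chain rule and the linearity of $\phi_j$ give
$$
2\mathbb H(Z)=\mathbb H(Y)+\mathbb H(Z_1\mid Y),\qquad
2\mathbb H(\phi_j(Z))\ge\mathbb H(\phi_j(Y))+\mathbb H(\phi_j(Z_1)\mid Y).
$$
Hence
$$
2\Psi(Z)\le\Psi(Y)+\mathbb E_y\Psi(Z_1\mid Y=y)\le\Psi(Y)+\Psi(Z).
$$
So $Y$ is also a maximizer, and $\mathbb H(Y)\le\mathbb H(Z)=\mathbb H(Y\mid Z_2)$. Thus $Y$ is independent of $Z_2$. It follows that the law of $Z$ is invariant under translation by every difference of two points in its support. It is therefore uniform on a coset, which proves the claim.

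*Step 3: sets.* Let $Z$ be uniform on $X$. If no $\phi_j$ with $j\in J$ takes a value exactly once on $X$, then $\mathbb H(\phi_j(Z))\le\log|X|-1$ for all $j\in J$. This gives
$$
\Psi(Z)\ge|J|-h\log|X|\ge k/2-k/3>0,
$$
contradicting Step 2. ∎

**Proof of Lemma 10.** Equation (8) implies $y(\lambda z)=y(z)$ for all nonzero $\lambda\in\mathbb F_p$.

If $w\notin H$, then $\omega(z+v,w)$ is uniform on $\mathbb F_p$ as $v$ ranges over $H$. If $w\in H$, it is constant. Therefore
$$
\frac1N\sum_{v\in H}\kappa(z+v,w)=\kappa(z,w)1_H(w). \tag{11}
$$

(a) Taking $z=0$ in (11) and using the symmetry of $\kappa$ gives $1_H\in V_0$. The inequality follows from (8) and $|\kappa|\le1$.

(b) By (8) and (11), $\sum_{v\in H}y(z+v)=\sum_{w\in H}\kappa(z,w)y(w)$. Hence
$$
Ny(z)=\sum_{w\notin H}\kappa(z,w)y(w)+\sum_{v\in H}y(z+v).
$$
For $z\notin H$, the $p-1$ cosets $\lambda z+H$ with $\lambda\ne0$ are disjoint subsets of $H^c$. They carry equal $\ell_1$ mass of $y$. Thus
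$$
N|y(z)|\le\Big(1+\frac1{p-1}\Big)\|y_{H^c}\|_1,
$$
which is the stated inequality. If $y_{H^c}=0$, then (8) shows that $y$ is constant on $H$.

(c) Scale $y$ so that $y(z_0)=\|y\|_\infty=1$. Let $S$ be its support, and let $X=\{w:y(w)\ge0.9\}$. By (8),
$$
\sum_{w\in S}\big(1-\kappa(z_0,w)y(w)\big)=|S|-N\le0.001N .
$$
All terms are nonnegative, and those with $w\notin X$ are at least $0.1$. Hence $|S|\ge N$, $|S\setminus X|\le0.01N$ and $|X|\ge0.99N$.

Let $\nu(z)$ count the points of $S$ that are not orthogonal to $z$. At such points, $|\kappa|\le0.1$. For $z\in X$, equation (8) gives $0.9N\le|S|-0.9\nu(z)$, so $\nu(z)\le0.12N$.

Put $H'=X-X$. Since $\nu(x-x')\le\nu(x)+\nu(x')$, every $z\in H'$ has $\nu(z)\le0.24N$. For such $z$,
$$
Ny(z)\ge0.9\big(|X|-\nu(z)\big)-0.1\nu(z)-|S\setminus X|>0 .
$$
Thus $H'\subseteq S$.

For $z=x-x'\in H'$, we have
$$
|X\cap(X+z)|=|(X-x)\cap(X-x')|\ge2|X|-|H'|>|X|/2 .
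$$
So $X+z$ and $X+z'$ intersect for all $z,z'\in H'$, which gives $z-z'\in H'$. Hence $H'$ is a subspace. Its size is a power of $p$ between $0.99N$ and $1.001N$, and therefore equals $N$.

If some $z\in H'$ were not orthogonal to all of $H'$, we would have $\nu(z)\ge\theta N>0.24N$. So $H'$ is Lagrangian. Finally, $y$ has at most $0.001N<\theta N$ nonzero entries outside $H'$. By (b), it has none and is a multiple of $1_{H'}$.

(d) Let $F$ be the matrix with entries $N^{-1}e^{2\pi i\omega(z,w)/p}$. Let $M$ be the orthogonal projection onto the functions invariant under nonzero scalar multiplication. Orthogonality of characters gives $F^2=\mathrm{Id}$ and $\kappa/N=FM=MF$.

Thus the real symmetric matrix $\kappa/N$ has square $M$, whose rank is $1+(N^2-1)/(p-1)\ge N^2/p$. Its nonzero eigenvalues are $\pm1$, and its trace is $N>0$. At least half of these eigenvalues therefore equal $1$. ∎

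**Proof of Lemma 11.** The space $V'$ has dimension $\dim V(\dim V+1)/2$ and contains $1_{H\times H}$. Let $Y\in V'$. Its rows and columns all lie in $V$. Property 1 follows by applying it first to a column and then to every row.

For property 2, take $(z,w)\notin H\times H$. By symmetry, we may assume $z\notin H$. Then
$$
\theta|H|\,|Y_{zw}|\le\sum_{z'\notin H}|Y_{z'w}|\le\frac1{|H|}\sum_{z'\notin H}\sum_{w'}|Y_{z'w'}| ,
$$
and the last sum uses only entries outside $H\times H$.

For property 3, suppose first that $Y_{zw}\ne0$ for some $z,w\notin H$. Column $w$ is not a multiple of $1_H$, so it has at least $1.001|H|$ nonzero entries. The rows through these entries are nonzero at $w$, so they are not multiples of $1_H$ either. Each has at least $1.001|H|$ nonzero entries, of which at least $\zeta|H|$ lie in columns outside $H$. Both required bounds follow.

Suppose instead that $Y$ vanishes on $H^c\times H^c$. By property 3 for $V$, each row $z\notin H$ equals $\alpha(z)1_H$ for some number $\alpha(z)$.

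If $\alpha=0$, then all rows and columns are supported in $H$ and are multiples of $1_H$. So $Y$ is a multiple of $1_{H\times H}$.

If $\alpha\ne0$, it is the restriction to $H^c$ of a column of $Y$, and hence $\|\alpha\|_0\ge\zeta|H|$. By symmetry, $Y$ has at least $2\zeta|H|^2$ nonzero entries outside $H\times H$. This exceeds both $1.001|H|^2$ and $1.001\zeta|H|^2$. ∎
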